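# Where the Lasso Stops Tying Marginal Regression: A Sharp $n^{3/4}$ Threshold for Positive Coefficients on Incoherent Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genovese, Jin and Wasserman found that marginal regression and the lasso select variables equally well when the design is Gaussian and the coefficients are equal and positive on a random support. We determine how far this tie extends to deterministic designs. We keep their coefficient model and let the sample size $n$ and the sparsity $s$ be powers of the dimension $p$, with $s\ll n\ll p$. We consider all standardized designs whose coherence and spectral norm are optimal up to factors $p^{o(1)}$ and whose Gram matrices have off-diagonal row averages $o(1/s)$.

For signals strong enough to allow almost full recovery, marginal regression has the optimal Hamming exponent on every such design. We prove that the lasso has it too when $s\ll n^{3/4}$. When $s\gg n^{3/4}$, we construct a design in the class on which, with probability tending to one, the lasso gets at least $s^4/(3n^3\log^4p)$ signs wrong at every tuning parameter, however large the coefficients are. A matching upper bound determines the worst-case Hamming exponent of the lasso over the class.

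We also give a four-variable counterexample to the conjecture of Kazemitabar, Amini and Talwalkar that faithfulness for all sign vectors implies the irrepresentable condition.

## 1. Introduction

Consider the regression model
$$Y=X\beta+\sigma z,\qquad z\sim N(0,I_n),$$
where $X=[x_1,\dots,x_p]$ has columns of unit length and only about $s$ coordinates of $\beta$ are nonzero. Marginal regression selects variables by thresholding $X^TY$. The lasso selects the support of
$$\hat\beta\in\arg\min_{\beta'}\ \tfrac12\|Y-X\beta'\|^2+\lambda\|\beta'\|_1,\qquad \lambda>0 .$$

Genovese, Jin and Wasserman [8] compared the two methods. For deterministic designs and random coefficients, they showed that marginal regression succeeds under weak correlations with small row averages (their Corollary 3.1). For Gaussian designs and equal positive coefficients, they obtained the same Hamming rate for both methods whenever $n/s$ grows like a power of $p$ (their Theorems 6 and 7). We ask whether this second result holds on designs of the first kind.

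On the side of marginal regression, much is known. Bajwa, Calderbank and Jafarpour [1] obtained recovery up to $s\asymp n/\log p$ under bounds on worst-case and average coherence. A recent version for binary coefficients and nearly tight frames is in [9].

The lasso reaches that sparsity when the design is Gaussian [19]. It also does so on incoherent, nearly tight designs when the support and the *signs* are random [5]. For basis pursuit, fixed signs can be reduced to random signs by the elimination argument of [4]. That argument does not apply to selection by the lasso, whose success is not inherited by subsets of the support. For positive coefficients on general incoherent designs, the best guarantee of exact selection by the lasso that we know of is the classical coherence bound [7], which stops at $s\asymp\sqrt n$.

Known failures of the lasso concern other settings: particular supports that violate the irrepresentable condition [21], correlations of constant size [10, 12], or $s$ proportional to $n$ [15]. We show that the tie can break with a random support, nearly minimal correlations, and $s$ polynomially smaller than $n$. The threshold is $s=n^{3/4}$.

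Section 2 treats fixed coefficients and disproves a conjecture of [11]. Section 3 treats random positive coefficients and contains the main example. Section 4 shows that the example is the worst possible in Hamming distance, up to factors $p^{o(1)}$, and describes the resulting phase diagram. Proofs are in Section 5. As in [8], we judge the lasso by its own sign pattern, and we make no claim about procedures that refit it or combine several fits.

*Notation.* We write $C=X^TX$, $S$ for the support of $\beta$, and $N$ for its complement. For a set $T$ of columns, $P_T$ is the projection onto their span and $Q_T=I-P_T$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\max|u|$ is the largest absolute entry of $u$. The letter $K$ denotes a constant and $L$ a factor $p^{o(1)}$; both may change from line to line. A quantity is *negligible* if it is $O(p^{-a})$ for every $a$. Our $\lambda$ is half of the one in [8].

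## 2. Fixed Coefficients in the Noise-Free Case

When $\sigma=0$, the two methods are governed by the following conditions [8, 19, 21].

> **Condition F** (faithfulness). $\ \max|C_{NS}\beta_S|<\min|C_{SS}\beta_S|$.

> **Condition I** (irrepresentability). $\ C_{SS}$ is invertible and $\max|C_{NS}C_{SS}^{-1}\operatorname{sgn}(\beta_S)|\le1$.

Suppose that Condition F holds for all $\beta_S\in\{\pm1\}^S$. If $C_{SS}=I$, then Condition I holds for all signs [8, Section 2.3.3]. Kazemitabar, Amini and Talwalkar conjectured that the assumption $C_{SS}=I$ can be dropped [11, Conjecture 1].

Call $(C,S)$ *$R$-faithful* if Condition F holds whenever $1\le|\beta_j|\le R$ for all $j\in S$. Let $\|\cdot\|_\infty$ denote the largest absolute row sum of a matrix.

**Theorem 1.**

*(i) For every $1\le R<2$ there is a positive definite $4\times4$ correlation matrix, with $|S|=3$, that is $R$-faithful and has $\|C_{NS}C_{SS}^{-1}\|_\infty=2$.*

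*(ii) For $R\ge2$, every $R$-faithful pair has $C_{SS}$ invertible and $\|C_{NS}C_{SS}^{-1}\|_\infty<1$.*

The case $R=1$ of part (i) disproves the conjecture. Part (ii) is close to results in [11, 20] and shows that the range of $R$ in part (i) is sharp. The example uses strong correlations, which we exclude from now on.

## 3. Deterministic Designs and Random Positive Coefficients

We use the calibration of [8]. Fix $0<1-\vartheta<\theta<1$ and $r>0$, and set
$$n=\lfloor p^\theta\rfloor,\qquad \epsilon=p^{-\vartheta},\qquad s=p\epsilon,\qquad \tau=\sqrt{2r\log p}.$$
Let $\beta_j=\tau\xi_j$, where the $\xi_j$ are i.i.d. Bernoulli$(\epsilon)$ and independent of $z$. Define
$$\mu=\max_{i\ne j}|C_{ij}|,\qquad v=\epsilon\|X\|^2,\qquad m_j=\epsilon\sum_{i\ne j}C_{ij},\qquad m=\max_j|m_j| .$$
A deterministic sequence of designs with unit columns is *regular* if it satisfies the following condition.

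> **Condition R.** $\ \mu\le L/\sqrt n$, $\ \|X\|^2\le Lp/n$, and $m\to0$.

The first two bounds are the best possible up to the factor $L$, and the second gives $v\le Ls/n$. The quantity $m$ is the $m_n(X)$ of [8, Corollary 3.1]. A typical Gaussian design with normalized columns is regular.

### 3.1. Condition I holds below $n^{3/4}$

Condition I concerns the vector $X_SC_{SS}^{-1}1$. Random signs would center this vector, but with positive coefficients it has a bias. The next lemma isolates that bias as a single nonrandom vector and bounds its length.

**Lemma 1.** *For regular designs there are nonrandom $b\in\mathbb R^n$ and $\delta\to0$, with*
$$\|b\|^2\le Ksv^3\le Ls^4/n^3,$$
*such that the following holds except with negligible probability. For every $j$, the Gram matrix of $S\cup\{j\}$ is within $\delta$ of the identity in spectral norm. Moreover, the vectors*
$$c=C_{SS}^{-1}(1+X_S^Tb),\qquad w=X_Sc-b=X_SC_{SS}^{-1}1-Q_Sb$$
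*satisfy $X_S^Tw=1$, $\ \max|X_N^Tw|\le\delta$, and $\max|c-1|\le\delta$.*

**Theorem 2.** *For regular designs, except with negligible probability, Condition F holds and*
$$\max|C_{NS}C_{SS}^{-1}1|\le o(1)+L\,s^2/n^{3/2}.$$
*In particular, Condition I holds with probability tending to one if $\theta>\frac43(1-\vartheta)$.*

The assertion about Condition F is essentially [8, Corollary 3.1]. The new assertion is the bound for Condition I.

### 3.2. A design on which the lasso fails above $n^{3/4}$

Suppose that $\theta<\frac43(1-\vartheta)$. Choose an integer $k$ within $1$ of $s^4/(n^3\log^4p)$ so that $p-k=2p_0$ is even. Then $k\to\infty$ and $k=o(s)$.

Let $n_1=\lfloor n/4\rfloor$ and $n_2=\lfloor n/2\rfloor$. Let $U_1,U_2$ be independent matrices, where $U_i$ is $n_i\times p_0$ and has independent columns uniform on the unit sphere. Let $\phi\in\{\pm1\}^{2p_0}$ equal $+1$ on the first $p_0$ coordinates and $-1$ on the rest. Put
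$$B=\sqrt{1-\tfrac1n}\begin{pmatrix}U_1&0\\0&U_2\end{pmatrix},\qquad X=\begin{pmatrix}B&0\\ (nk)^{-1/2}\,1_k\phi^T&I_k\end{pmatrix},\tag{1}$$
and append zero rows so that $X$ has $n$ rows. All columns have unit length. We call the first $2p_0$ variables *ordinary* and the last $k$ *decoys*.

**Theorem 3.** *Let $1-\vartheta<\theta<\min\{1,\frac43(1-\vartheta)\}$ and $\sigma\in\{0,1\}$. There is a deterministic sequence of realizations of (1) with*
$$\mu\le K\sqrt{\frac{\log p}{n}},\qquad\|X\|^2\le\frac{Kp}{n},\qquad \max_j\Big|\sum_{i\ne j}C_{ij}\Big|\le K\sqrt{\frac{p\log p}{n}}\tag{2}$$
*for which the following holds with probability tending to one over $(S,z)$. For every $\beta$ that is positive on $S$ and zero elsewhere, every $\lambda>0$, and every lasso solution $\hat\beta$, either*

*(a) more than $k$ ordinary variables have $\operatorname{sgn}\hat\beta_j\ne\operatorname{sgn}\beta_j$, or*

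*(b) $\lambda\ge\sigma/4$, and every decoy has $\hat\beta_j\ge\frac14\lambda\log^2p$.*

*In both cases at least $s^4/(3n^3\log^4p)$ signs are wrong.*

By (2), the design is regular. Taking $\sigma=0$ shows that Condition I fails with probability tending to one, since it would give a correctly signed solution for small $\lambda$. The design also satisfies the coherence property of [1] and the design assumptions of [5]. So small average coherence cannot replace random signs in the model selection theorem of [5]. In case (b) with $\sigma=1$, the spurious coefficients are much larger than $\tau$.

The mechanism is as follows. Suppose group $i$ has $s_i$ signals. The lasso shrinks them by about $\lambda/(1-s_i/n_i)$ on average. This is the degrees-of-freedom factor whose effect on de-biasing was studied in [2]. Since $n_1\ne n_2$, the total shrinkage differs between the groups by order $\lambda s^2/n$. The decoy rows record this difference, and they carry a residual of length about $\lambda s^2/n^{3/2}$. That is enough to bring about $s^4/n^3$ decoys into the model. Marginal regression forms no residual, and the contributions of the two groups to the decoy rows nearly cancel.

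## 4. Hamming Distance; the Worst-Case Phase Diagram

Now let $\sigma=1$. Define
$$d(\hat\beta\mid X)=E\,\#\{j:\operatorname{sgn}\hat\beta_j\ne\operatorname{sgn}\beta_j\},\qquad H_0=p^{\,1-(\vartheta+r)^2/(4r)},\qquad H_1=\frac{s^4}{n^3}.$$
The rate $H_0$ is the one found in [8] for Gaussian designs. If the lasso solution is not unique, we take any solution with at most $n$ nonzero coordinates; such a solution always exists.

**Theorem 4.** *Let $r>\vartheta$ and let the designs be regular. Use*
$$\lambda=\frac{\vartheta+r}{2\sqrt r}\sqrt{2\log p}$$
*both as the threshold for marginal regression and as the lasso parameter.*

*(i) Every procedure has $d(\hat\beta\mid X)\ge H_0/L$, and marginal regression has $d(\hat\beta\mid X)\le LH_0$.*

*(ii) The lasso has $d(\hat\beta\mid X)\le L(H_0+H_1)$. If $\theta>\frac43(1-\vartheta)$, it has $d(\hat\beta\mid X)\le LH_0$.*

Part (i) is routine. Part (ii) assumes no restricted isometry or restricted eigenvalue condition.

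Theorems 3 and 4 together determine the Hamming distance of the best-tuned lasso on the worst regular design, up to a factor $L$. For $r>\vartheta$ and $\theta<1$, the rates are:

| Range | Marginal regression | Lasso, worst case |
|---|---|---|
| $\theta>\frac43(1-\vartheta)$ | $H_0$ | $H_0$ |
| $1-\vartheta<\theta<\frac43(1-\vartheta)$ | $H_0$ | $\max\{H_0,\ s^4/n^3\}$ |

In the first range, both methods have the exact recovery region $r>(1+\sqrt{1-\vartheta})^2$ of [8]. In the second range, marginal regression keeps this region, while on the design of Theorem 3 the lasso has none. With $\gamma=\theta+\vartheta-1$, the worst-case exponent of the lasso in the second range is suboptimal exactly when
$$r>\big(\sqrt{\vartheta+3\gamma}+\sqrt{3\gamma}\big)^2 .$$

For example, take $n=p^{0.9}$, $s=p^{0.8}$ and $r=4$. On the design of Theorem 3, with probability tending to one, marginal regression makes no error, while every point of the lasso path makes at least $p^{1/2-o(1)}$ errors.

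## 5. Proofs

Inequalities involving $p$ are asserted for large $p$. We repeatedly use the optimality condition for the lasso:
$$X^T(Y-X\hat\beta)=\lambda g,\qquad \max|g|\le1,\qquad g_j=\operatorname{sgn}\hat\beta_j\ \text{ if }\hat\beta_j\ne0.\tag{3}$$

### 5.1. Proof of Theorem 1

(i) Let $\alpha=(2-R)/6$, and take
$$C_{SS}=\alpha I_3+(1-\alpha)11^T,\qquad C_{NS}=(\alpha,-\alpha,0).$$
Then $C_{NS}C_{SS}^{-1}=(1,-1,0)$. The Schur complement is $1-2\alpha>0$, so $C$ is positive definite.

If $1\le|\beta_j|\le R$ for $j=1,2,3$, then $|\beta_1+\beta_2+\beta_3|\ge2-R$. Hence
$$\min|C_{SS}\beta_S|\ge(1-\alpha)(2-R)-\alpha R=4\alpha>2R\alpha\ge|C_{NS}\beta_S|.$$

(ii) It suffices to take $R=2$. Fix $j\in S$ and put $a_i=|C_{ij}|\le1$ for $i\in S\setminus\{j\}$. We first show that $\sum a_i<1$.

Suppose not. Start from $y_i=1$ for all $i$ and switch the $y_i$ to $-1$ one at a time. Either $\sum a_iy_i$ visits $[1,2]$, or one switch takes it from above $2$ into $(0,1)$. In the latter case, the $a_i$ that still have $y_i=1$ sum to more than $1$. Raising those $y_i$ continuously to $2$ then carries the sum through $1$.

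In both cases $\sum a_iy_i\in[1,2]$ for some $y$ with $1\le|y_i|\le2$. Absorb the signs of the $C_{ij}$ into $y$ to get $\beta_i$ for $i\neq j$, and set $\beta_j=-\sum a_iy_i$. Then $(C_{SS}\beta_S)_j=0$, which contradicts Condition F.

Consequently every sign vector $y$ with $y_j=1$ has $(C_{SS}y)_j>0$, and Condition F gives $(C_{SS}y)_j>\max|C_{NS}y|$. By convexity, this inequality extends to all $y$ with $y_j=\max|y|=1$. Thus $\max|C_{NS}y|<\max|C_{SS}y|$ for every $y\ne0$, which proves the claim. $\square$

### 5.2. Proof of Lemma 1

We use two published inequalities.

* **Random subdictionaries** ([18]; see [5, Theorem 3.2]). Suppose a matrix has $p'\ge3$ unit columns, each sampled independently with probability $\epsilon$, and $v\le1/4$. Then, for $q=2\log p'$,
$$\big(E\|C_{SS}-I\|^q\big)^{1/q}\le K(\mu q+\sqrt{vq}).$$
* **Moment Efron–Stein inequality** [3, Theorem 2]. Let $F$ be a function of independent variables $\xi_i$. Let $F^{(i)}$ be its value after resampling $\xi_i$, and let $V=\sum_iE[(F-F^{(i)})^2\mid\xi]$. Then, for $q\ge2$,
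$$\|F-EF\|_{L^q}\le K\sqrt q\,\|\sqrt V\|_{L^q}.$$

*Step 1: conditioning.* Choose a constant $\kappa>0$ such that $\eta=p^{-\kappa}$ satisfies $\mu+\sqrt v\le\eta^2$. Call a set $T$ *good* if $\|C_{TT}-I\|\le\eta$. Subsets of good sets are good.

Apply the first inequality to $\operatorname{diag}(X,I)$, with the identity block chosen so that there are $p'=\lceil\exp(\log^3p)\rceil$ columns. The padding changes neither $\mu$, nor $v$, nor the law of $\|C_{SS}-I\|$. Markov's inequality gives $P(S\text{ is bad})\le\exp(-2\log^3p)$.

Let $\mathcal G$ be the event that $S\cup\{i,j\}$ is good for all $i,j$. Then
$$P(\mathcal G^c)\le p^2\epsilon^{-2}P(S\text{ is bad})\le\exp(-\log^3p).$$

*Step 2: the choice of $b$.* Define
$$w(T)=X_TC_{TT}^{-1}1-Q_Tb\quad\text{for good }T,\qquad w(T)=0\quad\text{for bad }T.$$
For good $T$ we have $P_T\preceq2X_TX_T^T$. Also $EX_SX_S^T=\epsilon XX^T\preceq vI$. Hence $E[Q_S1\{S\text{ good}\}]\succeq I/2$, and there is a unique $b$ such that
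$$Ew(S)=\epsilon X1.\tag{4}$$
Crudely, $\|b\|\le2(\sqrt{2p}+s)\le p$, so $\|w(T)\|\le2p$ for all $T$.

Put $F_j=\langle x_j,w(S\setminus\{j\})\rangle$, which is independent of $\xi_j$. Taking the inner product of (4) with $x_j$ gives
$$\epsilon P(S\cup\{j\}\text{ good})+(1-\epsilon)EF_j=\epsilon+m_j.$$
Therefore
$$|EF_j|\le2|m_j|+\epsilon.\tag{5}$$

*Step 3: concentration.* For good $T$, the vector $w(T)$ is the unique solution of $X_T^Tw=1$ with $w+b$ in the span of $X_T$. So if $i\notin T$ and $T\cup\{i\}$ is good, then
$$w(T\cup\{i\})-w(T)=\big(1-\langle x_i,w(T)\rangle\big)\frac{Q_Tx_i}{\|Q_Tx_i\|^2}.\tag{6}$$

Fix $j$, and write
$$T=S\setminus\{j\},\qquad M_j=\max_{i\ne j}|\langle x_i,w(S\setminus\{i,j\})\rangle|.$$
We bound the quantity $V$ for $F_j$ on the event $\mathcal G$.

For $i\in T$, the vector $Q_{T\setminus\{i\}}x_i/\|Q_{T\setminus\{i\}}x_i\|^2$ is column $i$ of $X_TC_{TT}^{-1}$. By (6), these indices contribute at most
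$$(1+M_j)^2\|C_{TT}^{-1}X_T^Tx_j\|^2\le4\eta^2(1+M_j)^2.$$
An index $i\notin T\cup\{j\}$ changes with probability $\epsilon$ and has $\|Q_Tx_i\|^2\ge1/2$. These indices contribute at most
$$4\epsilon(1+M_j)^2\|X^TQ_Tx_j\|^2\le4v(1+M_j)^2.$$
Thus $V\le8\eta^2(1+M_j)^2$ on $\mathcal G$. Everywhere, $V\le16p^3$.

Take $q=\log p$ and $\Lambda=\max_i\|F_i\|_{L^q}$, which is finite. The variable $\langle x_i,w(S\setminus\{i,j\})\rangle$ has the law of $F_i$ given $\xi_j=0$. Hence $\|M_j\|_{L^q}\le(2p)^{1/q}\Lambda\le3\Lambda$. Also $4p^{3/2}P(\mathcal G^c)^{1/q}\le\eta$. The moment inequality now gives
$$\|F_j-EF_j\|_{L^q}\le K\sqrt q\,\eta(1+\Lambda).\tag{7}$$

Together with (5), this yields $\Lambda\le o(1)(1+\Lambda)$, so $\Lambda\le1$. Applying Markov's inequality to (7), we find that, except with negligible probability,
$$\max_j|F_j|\le2m+\epsilon+\sqrt\eta=o(1).\tag{8}$$

For $j\in N$ we have $F_j=\langle x_j,w\rangle$, so (8) is the asserted bound on $X_N^Tw$. For $j\in S$, comparing coefficients of $x_j$ in (6) gives
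$$c_j=\frac{1-F_j}{1-\ell_j},\qquad \ell_j=\|P_{S\setminus\{j\}}x_j\|^2\le2\sum_{i\in S\setminus\{j\}}C_{ij}^2\le2\eta^2.\tag{9}$$
Hence $\max|c-1|=o(1)$.

*Step 4: the length of $b$.* For every $j$, let $\tilde c_j=(1-F_j)/(1-\ell_j)$ if $S\cup\{j\}$ is good, and let $\tilde c_j=0$ otherwise. Then $\tilde c_j$ is independent of $\xi_j$, and
$$w(S)+b\,1\{S\text{ good}\}=\sum_j\xi_j\tilde c_jx_j.$$
Taking expectations and using (4),
$$P(S\text{ good})\,b=\epsilon\sum_j(E\tilde c_j-1)x_j.\tag{10}$$

When $\mathcal G$ and (8) hold, the bound on $\ell_j$ in (9) applies to every $j$ and gives
$$|\tilde c_j-(1-F_j)|\le8\sum_{i\ne j}\xi_iC_{ij}^2.$$
The right side has mean at most $8v$. On the remaining event, whose probability is negligible, the left side is $O(p)$. Using (5) and $\epsilon\le v$, we obtain
$$|E\tilde c_j-1|\le2|m_j|+10v.$$
Finally, $\sum_jm_j^2=\|\epsilon(C-I)1\|^2\le v^2p$. So (10) gives $\|b\|\le K\epsilon\|X\|v\sqrt p$, that is, $\|b\|^2\le Ksv^3$. $\square$

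### 5.3. Proof of Theorem 2

We have $(C\beta)_j=\beta_j+\tau Z_j$, where $Z_j=\sum_{i\ne j}C_{ij}\xi_i$. This sum has mean $m_j$, variance at most $v$, and terms bounded by $\mu$. By Bernstein's inequality, except with negligible probability,
$$\max_j|Z_j|\le m+1/\log p=o(1).\tag{11}$$
Condition F follows.

By Lemma 1, $C_{NS}C_{SS}^{-1}1=X_N^T(w+Q_Sb)$. Each entry of this vector is at most $\delta+\|b\|$ in absolute value. $\square$

### 5.4. Proof of Theorem 3

We first let $B$ be random and collect events whose joint probability over $(B,S,z)$ tends to one. None of them involves $\lambda$ or the sizes of the coefficients.

*Step 1: the design.* Realize $U_i$ by normalizing the columns of a matrix with i.i.d. $N(0,1/n_i)$ entries. The column norms of that matrix are uniformly $1+O(\sqrt{\log p/n})$.

The inner product of a uniform unit vector in $\mathbb R^{n_i}$ with a fixed unit vector is sub-Gaussian with variance proxy $1/n_i$. The decoy rows change each off-diagonal entry of $C$ by at most $n^{-1/2}$. Since $\phi$ sums to zero, they change each off-diagonal row sum by at most $1$. Union bounds give the first and third inequalities in (2).

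The singular values of a standard Gaussian $a\times a'$ matrix, $a\ge a'$, lie in $\sqrt a\pm(\sqrt{a'}+t)$ except with probability $2e^{-t^2/2}$ [6]. Since $n=o(p)$ and $s\log p=o(n)$, this gives two further facts.

* (B1) All $n_i$ singular values of $U_i$ are $(1+o(1))\sqrt{p_0/n_i}$.
* (B2) $\|B_J^TB_J-I\|\le1/2$ for every $J$ with $|J|\le3s$.

Fact (B1) gives the second inequality in (2).

*Step 2: unequal shrinkage.* Let $T$ be the set of ordinary variables in $S$, let $s_i$ be the number of them in group $i$, and let $\Gamma=B_T^TB_T$. With probability tending to one,
$$s_i=\epsilon p_0+O(\sqrt s\log p),\qquad |T|\le2s,$$
and at most $k/2$ decoys lie in $S$.

For an $n_i\times s_i$ matrix $G$ with i.i.d. $N(0,1/n_i)$ entries, $1^T(G^TG)^{-1}1$ has the law of $s_in_i/\chi^2_{n_i-s_i+1}$ [13, Theorem 3.2.12]. With probability tending to one it therefore equals
$$s_i+(1+o(1))\,s_i^2/n_i+O(s\log p/\sqrt n).$$
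Normalizing the columns replaces the vector $1$ by the vector of column norms. This and the factor $1-1/n$ change the value by $O(s\log p/\sqrt n)$.

Since $s\ge n^{3/4}$, both $\sqrt s\log p$ and $s\log p/\sqrt n$ are $o(s^2/n)$. Subtracting the values for the two groups,
$$\phi_T^T\Gamma^{-1}1=\frac{s^2}{4}\Big(\frac4n-\frac2n\Big)(1+o(1))=\Big(\frac12+o(1)\Big)\frac{s^2}{n}.\tag{12}$$

*Step 3: the oracle error.* Let $z'$ be the part of $z$ on the rows of $B$. Let $Q'$ be the projection onto the orthogonal complement of the span of $B_T$. With probability tending to one:

* every entry of $z$, of $B^Tz'$ and of $B^TQ'z'$ is at most $\log p$ in absolute value;
* $|\phi_T^T\Gamma^{-1}B_T^Tz'|\le\sqrt s\log p$ and $\|z'\|^2\ge0.7n$;
* $|\langle B_j,B_T\Gamma^{-1}1\rangle|\le1$ for every ordinary $j\notin T$.

The last statement holds because, given $S$, the column $B_j$ is independent of $B_T\Gamma^{-1}1$, a vector of length at most $2\sqrt s$.

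Define $h^\circ_T=\Gamma^{-1}(\sigma B_T^Tz'-\lambda1)$, and let $h^\circ$ vanish on the other ordinary variables. Its residual is
$$u^\circ=\sigma z'-Bh^\circ=\sigma Q'z'+\lambda B_T\Gamma^{-1}1.$$
For all $\lambda$ simultaneously,
$$\langle B_j,u^\circ\rangle=\lambda\quad(j\in T),\qquad|\langle B_j,u^\circ\rangle|\le\lambda+\sigma\log p\quad(j\notin T).\tag{13}$$

By Fubini's theorem and Markov's inequality, we may fix realizations of $B$ that satisfy (2), (B1) and (B2), and for which the events of Steps 2 and 3 have conditional probability tending to one. The rest of the argument is deterministic.

*Step 4: a solution with few errors is close to the oracle.* Fix $\beta$, $\lambda$ and a solution $\hat\beta$ for which (a) fails. Let $h$ be the ordinary part of $\hat\beta-\beta$.

Condition (3) for the decoys says that the residual in each decoy row is at most $\lambda$ in absolute value. For the ordinary variables, (3) therefore reads
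$$B^T(\sigma z'-Bh)+t\phi=\lambda g,\qquad\text{for some }|t|\le\lambda\sqrt{k/n}.\tag{14}$$

Let $J$ consist of $T$ and the selected ordinary variables, so that $|J|\le3s$. Both $h$ and $h^\circ$ are supported on $J$, and (14) gives
$$B_J^TB_J(h-h^\circ)_J=(B_J^Tu^\circ-\lambda g_J)+t\phi_J.$$
By (13), the vector in parentheses on the right vanishes at every correctly signed index of $J$. There are at most $k$ other indices, and at each of them it is at most $2\lambda+\sigma\log p$ in absolute value. By (B2),
$$\|h-h^\circ\|\le K\sqrt k\,(\lambda+\sigma\log p).\tag{15}$$

We next show that $\lambda\ge\sigma/4$. Otherwise $\sigma=1$ and $\lambda<1/4$. Then $\|h^\circ\|=O(\sqrt s\log p)$, so (15) and (B2) give $\|Bh\|=o(\sqrt n)$. Hence $\|z'-Bh\|^2\ge2n/3$, and (B1) gives
$$\|B^T(z'-Bh)\|^2\ge p/2.$$
But (14) bounds this quantity by $p(2\lambda)^2<p/4$, a contradiction.

*Step 5: the decoys enter.* Combining (12), (15), Step 3 and $\sigma\le4\lambda$,
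$$-\phi^Th\ \ge\ \lambda\Big[\Big(\frac12+o(1)\Big)\frac{s^2}{n}-K\sqrt{sk}\,\log p\Big]\ \ge\ \frac{\lambda s^2}{3n}.$$
The second inequality uses $\sqrt{sk}\le\sqrt{nk}=(1+o(1))s^2/(n\log^2p)$.

Let $j$ be a decoy, and let $z_{(j)}$ be the noise in its row. The residual in that row is
$$\sigma z_{(j)}+\beta_j-\hat\beta_j-\phi^Th/\sqrt{nk},$$
and it is at most $\lambda$. Since $\beta_j\ge0$,
$$\hat\beta_j\ge\lambda\big[(\tfrac13+o(1))\log^2p-4\log p-1\big]\ge\tfrac14\lambda\log^2p.$$
This is (b). At least $k/2$ decoys lie outside $S$, so in either case there are at least $k/2\ge s^4/(3n^3\log^4p)$ errors. $\square$

### 5.5. Proof of Theorem 4

We use the identity
$$p\,e^{-\lambda^2/2}=s\,e^{-(\tau-\lambda)^2/2}=H_0.\tag{16}$$

(i) If all coefficients other than $\beta_j$ are revealed, a sufficient statistic for $\beta_j$ has law $N(\beta_j,1)$. The Bayes error of the resulting test is $p^{-1+o(1)}H_0$. Summing over $j$ gives the lower bound.

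On the event (11), $\langle x_j,Y\rangle=\beta_j+o(\tau)+\langle x_j,z\rangle$, uniformly in $j$. Gaussian tail bounds and (16) give the upper bound.

(ii) We first bound an $\ell^1$ measure of the error, and then convert it to a count by Stein's identity.

Fix a support with $|S|\le2s$ for which the conclusions of Lemma 1 hold. The other supports contribute negligibly to $d(\hat\beta\mid X)$. From here on, expectations are over $z$.

For $j\in N$, put
$$y_j=Q_Sx_j,\qquad t_j=\lambda(1-\delta)-1.$$
For $j\in S$, let $y_j$ be column $j$ of $X_SC_{SS}^{-1}$, and put
$$t_j=\tau-\lambda(1+\delta)-1.$$
In both cases $\|y_j\|^2\le1/(1-\delta)$. Define the convex set
$$\mathcal K=\{u\in\mathbb R^n:\ |\langle y_j,u\rangle|\le t_j\text{ for all }j\}.$$
Write $z+\lambda b=z^*+e$, where $z^*$ is the point of $\mathcal K$ nearest to $z+\lambda b$.

*Step 1: a deterministic inequality.* We claim that every lasso solution satisfies
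$$W:=\sum_{j\in N}|\hat\beta_j|+\lambda\sum_{j\in S}(1-g_j)\le\tfrac14\|e\|^2.\tag{17}$$

Define $\tilde\beta_j=\tau-\lambda c_j+\langle y_j,z^*\rangle$ for $j\in S$, and let $\tilde\beta_N=0$. Then $\tilde\beta_j\ge1$ on $S$. Since $X_Sc=w+b$,
$$Y-X\tilde\beta=Q_Sz^*+\lambda w+e.$$
With $\Delta=\hat\beta-\tilde\beta$, condition (3) gives
$$\|X\Delta\|^2-\langle e,X\Delta\rangle=\sum_j\Delta_j\big(\langle x_j,Q_Sz^*+\lambda w\rangle-\lambda g_j\big).$$

For $j\in N$, the inner product on the right is at most $\lambda-1$ in absolute value. So the $j$th term is at most $-|\hat\beta_j|$.

For $j\in S$, the $j$th term equals $\lambda\Delta_j(1-g_j)$. If $g_j<1$, then $\hat\beta_j\le0$ and $\Delta_j\le-1$. So this term is at most $-\lambda(1-g_j)$.

The left side is at least $-\|e\|^2/4$, and (17) follows.

*Step 2: the size of $e$.* Let $\mathcal K'$ be defined like $\mathcal K$, with $t_j-1$ in place of $t_j$. Put $\pi_j=P(|\langle y_j,z\rangle|>t_j-1)$. Each $\pi_j$ is at most $1/2$, and $\sum_j\pi_j\le LH_0$ by (16).

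Šidák's inequality [14] gives $P(z\in\mathcal K')\ge\prod_j(1-\pi_j)$. Talagrand's inequality [16] bounds the squared quadratic Wasserstein distance from the standard Gaussian law by twice the relative entropy. Applying it to the Gaussian law conditioned on $\mathcal K'$,
$$E\operatorname{dist}(z,\mathcal K')^2\le-2\log P(z\in\mathcal K')\le4\sum_j\pi_j\le LH_0.$$

We always have $\|e\|\le\operatorname{dist}(z,\mathcal K')+\lambda\|b\|$. If $\theta>\frac43(1-\vartheta)$, then $\lambda\|b\|\to0$. In that case $\mathcal K'+\lambda b\subset\mathcal K$, so $\|e\|\le\operatorname{dist}(z,\mathcal K')$. Thus
$$E\|e\|^2\le LH,\qquad H=\begin{cases}H_0,&\theta>\frac43(1-\vartheta),\\ H_0+H_1,&\text{otherwise.}\end{cases}\tag{18}$$

*Step 3: Stein's identity.* The fit $X\hat\beta$ is unique and Lipschitz in $Y$. For almost every $Y$, its Jacobian is $P_A$, where $A$ is the support of any solution [17]. Consider the Lipschitz vector field
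$$\Psi(z)=Q_SX\hat\beta+P_S(Y-X\hat\beta)-\lambda X_SC_{SS}^{-1}1.$$
Its divergence is
$$\operatorname{tr}(Q_SP_A)+\operatorname{tr}(P_SQ_A)=\|P_A-P_S\|_F^2=:D.$$
By (3), it can also be written as
$$\Psi(z)=\sum_{j\in N}\hat\beta_jy_j+\lambda\sum_{j\in S}(g_j-1)y_j.$$
Stein's identity, (17) and (18) now give
$$ED=E\langle z,\Psi(z)\rangle\le\tfrac14E\Big[\|e\|^2\max_j|\langle y_j,z\rangle|\Big]\le LH.\tag{19}$$
In the last step, the event $\max_j|\langle y_j,z\rangle|>\log p$ contributes negligibly, by the Cauchy–Schwarz inequality and the bound $\|e\|\le\|z\|+\lambda\|b\|$.

*Step 4: counting errors.* Let $f=|A\setminus S|\le n$ be the number of false positives. For $j\in A\setminus S$,
$$x_j^T(P_A-P_S)x_j=\|Q_Sx_j\|^2\ge1/2.$$
Summing over these $j$ and applying the Cauchy–Schwarz inequality for matrices,
$$\frac f2\le\sqrt D\,\Big\|\sum_{j\in A\setminus S}x_jx_j^T\Big\|_F\le\sqrt{Df(1+n\mu^2)}.$$
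Hence $f\le4(1+n\mu^2)D\le LD$.

Next,
$$|S|-|A|\le\operatorname{tr}P_S-\operatorname{tr}P_A\le\operatorname{tr}(P_SQ_A)\le D,$$
so at most $D+f$ signals are omitted.

Finally, a signal selected with the wrong sign has $g_j=-1$, so there are at most $W/(2\lambda)$ of these. The total number of errors is therefore at most $LD+\|e\|^2$. By (18) and (19), its expectation is at most $LH$. $\square$

## References

[1] Bajwa, W. U., Calderbank, R. and Jafarpour, S. (2010). Why Gabor frames? Two fundamental measures of coherence and their role in model selection. *J. Commun. Netw.* **12**.

[2] Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* **28**.

[3] Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33**.

[4] Candès, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? *J. ACM* **58**.

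[5] Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* **37**.

[6] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

[7] Fuchs, J.-J. (2005). Recovery of exact sparse representations in the presence of bounded noise. *IEEE Trans. Inform. Theory* **51**.

[8] Genovese, C. R., Jin, J. and Wasserman, L. (2009). Revisiting marginal regression. arXiv:0911.4080. Our numbering follows this version. A later version, with Z. Yao, is in *J. Mach. Learn. Res.* **13** (2012).

[9] Ivanitskiy, M. I., Jasper, J., King, E. J. and Mixon, D. G. (2026). Towards a mathematical theory of superposition. arXiv:2608.27540.

[10] Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**.

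[11] Kazemitabar, S. J., Amini, A. A. and Talwalkar, A. (2019). On the support recovery of marginal regression. arXiv:1903.09488.

[12] Ke, Z. T. and Wang, L. (2022). A comparison of Hamming errors of representative variable selection methods. arXiv:2203.15075.

[13] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

[14] Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**.

[15] Su, W., Bogdan, M. and Candès, E. J. (2017). False discoveries occur early on the lasso path. *Ann. Statist.* **45**.

[16] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**.

[17] Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**.

[18] Tropp, J. A. (2008). Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris* **346**.

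[19] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**.

[20] Wang, X., Leng, C. and Dunson, D. B. (2015). On the consistency theory of high dimensional variable screening. *Advances in Neural Information Processing Systems* **28**.

[21] Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7**.
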